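# Ginibre statistics at regular spectral boundaries of deterministic matrices deformed by rotationally invariant non-Hermitian ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousseyroux and Potters predicted two types of equations for the spectral boundary of a deterministic matrix plus a rotationally invariant one. We describe such a boundary on the scale of individual eigenvalues. Let $A,B$ be bounded deterministic complex matrices, not necessarily normal, and let $U$ be Haar unitary. Call a solution $z$ of the boundary equation *regular* if the resolvents involved are bounded, the gradient of the equation does not vanish, and $A$ and $z-B$ are not close to satisfying the equation of a common circle or line. Near a regular point of either type, we prove that the eigenvalues of $A+UBU^*$ converge on the scale $N^{-1/2}$ to the edge process of the complex Ginibre ensemble, and we give the height of the density step in closed form. We also prove that, with high probability, no eigenvalue in a fixed neighbourhood of the point lies more than $O(\sqrt{\log N/N})$ outside the boundary.

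---

Let $A$ be deterministic and let the law of $B$ be invariant under unitary conjugation. The main result of Bousseyroux and Potters [1] places the limiting spectral boundary of $A+B$ on one of two families of curves. Its derivation rests on the replica computation of [2]. It does not decide which of these curves are edges, or how closely the eigenvalues follow them at finite $N$.

The rigorous literature falls into three groups. (i) For the limiting operators, Lehner [3], building on Haagerup [4], gave an $L^2$ criterion for a point to lie outside the spectrum of a free sum. Brown measures or spectra have been computed when one summand is elliptic, $R$-diagonal or imaginary free Poisson [5–8]. (ii) The edge process of the Ginibre ensemble [9] is universal for matrices with i.i.d. entries [10, 11]. It also appears at regular edges of their deterministic deformations, by work of Liu and Zhang [12] and of Campbell, Cipolloni, Erdős and Ji [13]. These are the closest predecessors of our results. (iii) For bi-invariant $B$ there are local laws in the bulk [14, 15] and bounds on the spectral radius [16].

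Here $B$ need not have independent entries, a Gaussian component or bi-invariance. The only randomness we use is one Haar conjugation. To our knowledge, edge statistics were not known in this generality.

We write correlation functions as integrals over eigenvectors of averaged determinants, as was done for Gaussian noise in [12, 17, 18]. The determinants are averaged by a form of Zirnbauer's colour–flavour transformation [19, 20]. The main additional ingredients are a rigidity property of approximate eigenvectors at the edge and a global bound on the dual integral.

Throughout, $\tau=\frac1N\operatorname{tr}$, $\|M\|_2^2=\tau(MM^*)$, and $|\cdot|$ is the unnormalized Hilbert–Schmidt norm. We use the finite-$N$ versions of the functions of [1]:
$$\mathfrak g_M(z)=\tau\big((z-M)^{-1}\big),\qquad h_M(z)=\|(z-M)^{-1}\|_2^2 .$$

## 1. Main results

For $z,g,\mu\in\mathbb C$, put
$$X=(A-\mu)\big(1-g(A-\mu)\big)^{-1},\qquad Y=(z-\mu-B)^{-1}-g. \tag{1}$$
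For a Hermitian $2\times2$ matrix $\Lambda$, put $\Lambda[M]=\Lambda_{11}M^*M+\Lambda_{12}M^*+\Lambda_{21}M+\Lambda_{22}$.

**Definition 1.** A point $z_0$ is an *$L$-regular boundary point* of $(A,B)$ if, for $z=z_0$ and some $g,\mu$, the following hold.

- **(R1)** $\tau(X)=\tau(Y)=0$, and $\|A\|$, $\|B\|$, $|z_0|$, $|\mu|$ and the norms of the two inverses in (1) are at most $L$.
- **(R2)** $\|X\|_2^2\,\|Y\|_2^2=1$.
- **(R3)** $\|\Lambda[A]\|_2+\|\Lambda[z_0-B]\|_2\ge|\Lambda|/L$ for every Hermitian $\Lambda$.

These conditions imply that $\tau(X)=\tau(Y)=0$ determines $g,\mu$ as holomorphic functions of $z$ near $z_0$ (Appendix A.1, Step 1). Set $s(z)=\|X(z)\|_2^2\|Y(z)\|_2^2$. The last condition is:

- **(R4)** The Wirtinger derivative $\kappa=\partial_zs(z_0)$ satisfies $|\kappa|\ge1/L$.

With $\hat X=X/\|X\|_2$ at $z_0$, define
$$m_X=\tau(\hat X^2),\qquad n_X=\tau(\hat X^2\hat X^*),\qquad v_X=\tau\big((\hat X\hat X^*)^2\big)-1,$$
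and likewise for $Y$. Put
$$\gamma=v_X+v_Y+2\operatorname{Re}\frac{2n_Xn_Y+m_Xn_Y^2+m_Yn_X^2}{1-m_Xm_Y}. \tag{2}$$
We will see that $\gamma$ lies between two positive constants depending only on $L$. The first result is proved in Appendix A.1.

**Result 1.** *Fix $L$. For each $N$, let $z_N$ be an $L$-regular boundary point of a pair $(A_N,B_N)$ of deterministic $N\times N$ matrices, with constants $\kappa_N,\gamma_N$. Let $\lambda_i$ be the eigenvalues of $A_N+UB_NU^*$, with $U$ Haar unitary, and put*
$$\zeta_i=\kappa_N\sqrt{N/\gamma_N}\,(\lambda_i-z_N).$$
*Then for every $k\ge1$ and every continuous compactly supported $\varphi$ on $\mathbb C^k$,*
$$\mathbb E\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\varphi(\zeta_{i_1},\dots,\zeta_{i_k})\longrightarrow\int_{\mathbb C^k}\varphi(\zeta)\det\big[\mathcal K(\zeta_i,\zeta_j)\big]_{i,j=1}^k\,d\zeta,$$
*where*
$$\mathcal K(\zeta,\zeta')=\frac1{2\pi}\,e^{\zeta\bar\zeta'-|\zeta|^2/2-|\zeta'|^2/2}\operatorname{erfc}\Big(-\frac{\zeta+\bar\zeta'}{\sqrt2}\Big).$$
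*In particular, $\{\zeta_i\}$ converges in law to the Ginibre edge process.*

**Remarks.**

- **Boundaries of type 1.** Suppose $g\neq0$ and put $x=\mu+1/g$, $y=z-\mu$. Then $X=g^{-2}((x-A)^{-1}-g)$, and the equations in (R1) and (R2) become
$$\mathfrak g_A(x)=\mathfrak g_B(y)=g,\qquad z=x+y-\frac1g,\qquad \frac1{h_A(x)}+\frac1{h_B(y)}=\frac1{|g|^2}.$$
This is the type 1 equation of [1], on the branch where $\mathcal R_{2,B}(0,g)=y-1/g$ and $\partial_\alpha\mathcal R_{1,B}(0,g)=|g|^{-2}-1/h_B(y)$. Our proofs do not use these transforms.

- **Boundaries of type 2.** If $g=0$, then $\mu=\tau(A)$ and (R2) reads $\tau(AA^*)-|\tau(A)|^2=1/h_B(z-\tau(A))$. This is the type 2 equation of [1].

- Every regular solution is therefore a true edge. On the scale $N^{-1/2}$, the normalized mean density has the profile
$$\frac{|\kappa|^2}{\pi\gamma}\cdot\frac12\operatorname{erfc}\big(-\sqrt2\operatorname{Re}\zeta\big).$$
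The step has height $|\kappa|^2/(\pi\gamma)$, and the eigenvalues fill the side $s>1$.

- The left side of (R3) vanishes for some $\Lambda\ne0$ exactly when $A$ and $z_0-B$ are normal with spectra on a common circle or line. Some such condition is needed, since two Hermitian matrices give real eigenvalues.

- We do not treat points where $\kappa=0$ or where the inverses in (1) are unbounded. At $\kappa=0$, other statistics already occur for Ginibre noise [12].

The second result, proved in Appendix A.2, controls the outer side up to macroscopic distance.

**Result 2.** *For all $L,p>0$ there are $r,C,N_0$ with the following property. If $N\ge N_0$ and $z_0$ is an $L$-regular boundary point of $(A,B)$, then with probability at least $1-N^{-p}$ the matrix $A+UBU^*$ has no eigenvalue in*
$$\Big\{z:\ |z-z_0|\le r,\ \ s(z)\le1-C\sqrt{\log N/N}\Big\}.$$

**Remarks.**

- By (R4), $1-s(z)$ is comparable on the outer side to the distance from $z$ to the curve $s=1$.
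- By Result 1, $\sqrt{\log N}$ cannot be replaced by a constant.

Section 2 explains how to check regularity in the large-$N$ limit. Section 3 does so for one boundary of each type.

## 2. Model random matrix ensembles

Definition 1 makes sense for elements of a $C^*$-algebra with a faithful tracial state. There, *regular* means $L$-regular for some $L$. Recall that $A_N\to\mathfrak a$ *strongly* if the traces and norms of all $*$-polynomials converge.

**Proposition 2.** *Suppose $A_N\to\mathfrak a$ and $B_N\to\mathfrak b$ strongly, and let $z_0$ be a regular boundary point of $(\mathfrak a,\mathfrak b)$. Then, for some $L$ and all large $N$, the pair $(A_N,B_N)$ has $L$-regular boundary points $z_N\to z_0$, with $\kappa_N\to\kappa$ and $\gamma_N\to\gamma$.*

**Remarks.**

- If $B_N$ is random, rotationally invariant and independent of $A_N$, replace it by $UB_NU^*$ and condition on $(A_N,B_N)$. Almost sure strong convergence then gives convergence in law to the Ginibre edge process, with a centring $z_N$ that depends on the sample.

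*Proof.* Near the limiting $(z,g,\mu)$, the inverses in (1) are uniformly bounded, and traces of words in $X,X^*$ or in $Y,Y^*$ converge with all their derivatives. The Jacobian of $(\tau X,\tau Y)$ in $(g,\mu)$ is nonzero in the limit (Appendix A.1, Step 1). Hence the implicit functions converge, and $s_N\to s$ in $C^1$ near $z_0$. Since $\kappa\ne0$, the equation $s_N=1$ has solutions tending to $z_0$. Conditions (R3) and (R4) are open. ∎

We use three ensembles, each of which converges strongly almost surely (see [24] for the second).

**Wishart matrices $W_q$, $0<q\le1$.** Put $\psi(g)=\sqrt q\,g/(1-qg)$. If $0<|\psi|<1$, the point $x=1/g+1/(1-qg)=1+q+\sqrt q(\psi+1/\psi)$ lies off the Marchenko–Pastur support. In the limit,
$$\mathfrak g(x)=g,\qquad h(x)=\frac{|g|^2}{1-|\psi|^2}. \tag{3}$$
The second formula follows from $h=-\operatorname{Im}g/\operatorname{Im}x$ and continuity.

**Elliptic matrices $E_\rho$, $-1\le\rho\le1$.** The limit is centred and has unit $2$-norm. Counting non-crossing pairings gives $(m,n,v)=(\rho,0,1)$.

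**Haar unitary matrices $V$.** For $|y|<1$, expand $(y-V)^{-1}=-\sum_{j\ge0}y^jV^{-j-1}$. In the limit, $\mathfrak g(y)=0$, $h(y)=1/(1-|y|^2)$, and the resolvent has
$$(m,n,v)=\Big(0,\ \frac{-\bar y}{\sqrt{1-|y|^2}},\ \frac{2|y|^2}{1-|y|^2}\Big). \tag{4}$$

## 3. Examples

Both models, their names and their boundary curves come from [1].

### 3.1 Samoussa

**Proposition 3.** *Let $W,W'$ be independent Wishart matrices with parameter $0<q\le1$. Every point*
$$z=\omega+\frac{\omega}{\omega-q}+\frac{i\omega}{\omega-iq}\qquad\text{with}\qquad\frac q{|\omega-q|^2}+\frac q{|\omega-iq|^2}=1$$
*is a regular boundary point of the limit of $(W,iW')$.*

**Remarks.**

- Thus $W+iW'$ has Ginibre edge statistics at every point of this curve, in the sense of Proposition 2.

*Proof.* The curve avoids $\omega=0$. Put $g=1/\omega$, $\mu=1/(1-qg)$, $\psi_1=\psi(g)$ and $\psi_2=\psi(ig)$. The curve is $|\psi_1|^2+|\psi_2|^2=1$. So (3) applies to both matrices and gives (R1), together with
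$$s-1=\frac{|\psi_1|^2+|\psi_2|^2-1}{(1-|\psi_1|^2)(1-|\psi_2|^2)}.$$
This gives (R2). Two perpendicular segments lie on no common circle or line, which gives (R3). Hence $g$ is locally a holomorphic function of $z$, and $\omega$ is a local coordinate. The only critical point of $|\psi_1|^2+|\psi_2|^2$ is $\omega=(1+i)q/2$, where its value is $4/q>1$. This gives (R4). ∎

### 3.2 The hole in the Eye of Sauron

**Proposition 4.** *Let $0<\sigma<1$ and $-1\le\rho\le1$. Every point $z=\sqrt{1-\sigma^2}\,e^{i\theta}$ is a regular boundary point of the limit of $(\sigma E_\rho,V)$, and*
$$\frac{|\kappa|^2}{\pi\gamma}=\frac{1-\sigma^2}{\pi\sigma^2\big(2-\sigma^2+2\rho(1-\sigma^2)\cos2\theta\big)}.$$

**Remarks.**

- The hole is a disc that does not depend on $\rho$, but the density along its rim does.

*Proof.* Take $g=\mu=0$. Then $s=\sigma^2/(1-|z|^2)$ and $\kappa=\bar z/\sigma^2$. An elliptic element satisfies no circle equation, so (R3) holds. By (2) and (4), $\gamma=1+2(|z|^2+\rho\operatorname{Re}z^2)/\sigma^2$. ∎

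## A. Appendices

We translate so that the boundary point is $0$. The constants $c,C>0$ and all $o(1)$ terms are uniform over $L$-regular data; they may depend on $k$ and on the fixed parameters of each lemma. Scalar products are antilinear in the first argument. Dirac measures $\delta$ on Hermitian matrices refer to the Lebesgue measure of the Hilbert–Schmidt norm. The Vandermonde determinant is $\Delta$.

Besides classical matrix integrals, we use three published facts.

- **(F1)** [22, Theorem 1.1] Let $\mathcal P$ be a fixed self-adjoint polynomial in $U\otimes1_d$, its adjoint and bounded deterministic elements of $M_N\otimes M_d$, with $d$ fixed. For a fixed smooth compactly supported $f$, the mean normalized trace of $f(\mathcal P)$ changes by $O(N^{-2}\log^2N)$ when $U$ is replaced by a Haar unitary free from $M_N$.
- **(F2)** [23] If $f$ is $1$-Lipschitz on $\mathrm U(N)$ for the Hilbert–Schmidt distance, then $\mathbb P(f\ge\mathbb Ef+t)\le e^{-cNt^2}$.
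- **(F3)** [21] Under $\mathrm U(d)\times\mathrm U(n)$, the exterior algebra of $\mathbb C^d\otimes\mathbb C^n$ is the multiplicity-free sum of the irreducible representations with highest weights $(\lambda^T,\lambda)$, where $\lambda$ has at most $n$ rows and $d$ columns.

### A.1 Proof of the first result

Steps 1–3 express the correlation functions as an integral of a weight $\mathcal B$ times an averaged determinant $\mathcal F$. Steps 4 and 5 evaluate these two factors.

#### Step 1. Reduction to a product

Multiply $X$ and $Y$ by reciprocal positive constants so that $\|X\|_2=\|Y\|_2=1$ at $z=0$. Put $E_X=\binom X1$ and $E_Y=\binom1Y$. Before this rescaling, the matrix $\begin{pmatrix}1&-\mu\\-g&1+g\mu\end{pmatrix}$ sends $\binom A1$ to $E_X(1-g(A-\mu))$ and $\binom{z-B}1$ to $E_Y(z-\mu-B)$. So (R3) gives
$$\|E_X^*\Lambda E_X\|_2^2+\|E_Y^*\Lambda E_Y\|_2^2\ge c|\Lambda|^2\qquad(\Lambda=\Lambda^*). \tag{5}$$
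Expanding the squares and using cyclicity shows that (5) also holds for $(X^*,Y^*)$. A special case of (5) is
$$\mathcal N(t,r):=\|t(X^*X-1)+rX+\bar rX^*\|_2^2+\|t(Y^*Y-1)-\bar rY-rY^*\|_2^2\ge c(t^2+|r|^2),$$
for $t\in\mathbb R$ and $r\in\mathbb C$. Put $m=m_Xm_Y$. Taking $t=0$, and using $4\operatorname{Re}m\le|m_X+\bar m_Y|^2$, we get
$$|m_X+\bar m_Y|\le2-c,\qquad|1-m|\ge c. \tag{6}$$
Let $(a,b)$ be the unique solution of the first two equations below. Then (2) becomes the third:
$$a=n_Y+m_Yb,\qquad b=n_X+m_Xa,\qquad\gamma=v_X+v_Y+2\operatorname{Re}(n_Xa+n_Yb). \tag{7}$$
With $r_\pm=(a\pm\bar b)/2$, expansion gives
$$\gamma=\mathcal N(1,r_-)+4|r_+|^2-2\operatorname{Re}\big(r_+^2(m_X+\bar m_Y)\big)\ge c .$$

Before rescaling, $\partial_gX=X^2$, $\partial_\mu X=-(1+gX)^2$, $\partial_gY=-1$ and $\partial_\mu Y=(g+Y)^2$. The Jacobian of $(\tau X,\tau Y)$ in $(g,\mu)$ is therefore $m-1$. By (6) we obtain bounded, traceless, holomorphic $X(z),Y(z)$ on a disc $|z|<c$. We keep $X,Y,X',Y'$ for their values and derivatives at $0$. Then
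$$\kappa=\kappa_X+\kappa_Y,\qquad\kappa_X=\tau(X^*X'),\qquad\kappa_Y=\tau(Y^*Y').$$

The factorization of Haagerup and Lehner [3, 4] takes the form
$$z-A-UBU^*=\big(1-g(A-\mu)\big)\,(1-XUYU^*)\,U(z-\mu-B)U^* .$$
Hence the eigenvalues in the disc are, with multiplicity, the zeros of $\det K(z)$, where
$$K(z)=\begin{pmatrix}U&-X(z)\\-UY(z)&1\end{pmatrix}=\sum_nK^{(n)}z^n .$$

#### Step 2. Approximate null vectors

**Lemma 5.** *Let $\varepsilon>0$ and let $f$ be deterministic with $\|f\|\le1$. For large $N$, with probability at least $1-e^{-c_\varepsilon N}$, all $\xi=\binom wu$ and $\xi'$ in $\mathbb C^{2N}$ satisfy*
$$|\langle w,(f-\tau f)w\rangle|+|\langle u,(f-\tau f)u\rangle|\le\varepsilon\|\xi\|^2+C_\varepsilon\|K^{(0)}\xi\|^2, \tag{8}$$
$$\|\xi\|^2\le\varepsilon(\|\xi\|^2+\|\xi'\|^2)+C_\varepsilon\big(\|K^{(0)}\xi\|^2+\|K^{(0)}\xi'+K^{(1)}\xi\|^2\big). \tag{9}$$

*Proof.* We may take $f$ Hermitian. The claims then say that finitely many self-adjoint matrix polynomials $\mathcal P$ are nonpositive. Suppose this holds when $U$ is a free Haar unitary. By (F1), the expected number of eigenvalues of $\mathcal P$ above $\varepsilon$ tends to zero. By (F2), $\mathcal P\le2\varepsilon$ outside an exponentially small event. So it suffices to treat the free model.

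In that model, replace $w$ by $Uw$ and $Y(z)$ by $UY(z)U^*$. The free algebras $\mathcal A_1=M_N$ and $\mathcal A_2=UM_NU^*$ generate a $C^*$-algebra that acts faithfully on their free product Hilbert space. Let $p$ project onto the reduced words that do not begin with a letter of $\mathcal A_1$, and define $q$ likewise for $\mathcal A_2$. Then
$$1-p\le q,\quad1-q\le p,\qquad pfp=\tau(f)p\ \ (f\in\mathcal A_1),\qquad qfq=\tau(f)q\ \ (f\in\mathcal A_2). \tag{10}$$
We argue by contradiction, along sequences of data and of bounded vectors for which the terms multiplied by $C_\varepsilon$ tend to zero. Write $\approx$ for equality up to $o(1)$.

*A consequence of (10).* Suppose only that $pw\approx pXu$ and $qu\approx qYw$. Since $pXp=0$ and $\|pX\|=1$, and likewise for $q$ and $Y$, up to $o(1)$ we have
$$\|pw\|\le\|(1-p)u\|\le\|qu\|\le\|(1-q)w\|\le\|pw\|. \tag{11}$$
So these norms all agree with $r:=\|pw\|$. Put $w_1=qw$, $w_2=pw$, $u_1=qu$, $u_2=pu$. Then $w\approx w_1+w_2$ and $u\approx u_1+u_2$. Also $\|u_1-X^*w_2\|^2\approx2r^2-2\operatorname{Re}\langle pXu_1,w_2\rangle\approx0$. Thus
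$$u_1\approx X^*w_2,\qquad\text{and similarly}\qquad w_2\approx Y^*u_1. \tag{12}$$

*Proof of (8).* Let $w\approx Xu$ and $u\approx Yw$. By (12),
$$w_1\approx Xu_2+(XX^*-1)w_2,\qquad u_2\approx Yw_1+(YY^*-1)u_1. \tag{13}$$
Put $a_0=\langle w_2,u_2\rangle$ and $b_0=\langle u_1,w_1\rangle$. Pairing (12) with (13) and using (10) gives $b_0\approx m_Xa_0+n_Xr^2$ and $a_0\approx m_Yb_0+n_Yr^2$. Hence $(a_0,b_0)\approx r^2(a,b)$. Taking norms in (13) gives
$$\|w_1\|^2\approx\|u_2\|^2+v_Xr^2+2\operatorname{Re}(n_Xa_0),\qquad\|u_2\|^2\approx\|w_1\|^2+v_Yr^2+2\operatorname{Re}(n_Yb_0).$$
Adding these, we find $\gamma r^2\approx0$. Therefore $u\approx pu$ and $w\approx qw$, and by (10) the left side of (8) tends to zero.

*Proof of (9).* Suppose in addition that $w'\approx Xu'+X'u$ and $u'\approx Yw'+Y'w$. Since $X'$ and $Y'$ are traceless, $pX'u\approx qY'w\approx0$. So (12) holds for $(w',u')$, and (13) holds with the extra terms $X'u$ and $Y'w$. From (12),
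$$\langle u,w_2'\rangle\approx\bar m_Y\langle w,u_1'\rangle,\qquad\langle w,u_1'\rangle\approx\bar m_X\langle u,w_2'\rangle .$$
Both are $o(1)$ by (6). Pairing the modified (13) with $w\approx Xu$ and $u\approx Yw$ now gives
$$\langle w,w_1'\rangle\approx\langle u,u_2'\rangle+\kappa_X\|u\|^2,\qquad\langle u,u_2'\rangle\approx\langle w,w_1'\rangle+\kappa_Y\|w\|^2 .$$
Since $\|w\|\approx\|Xu\|\approx\|u\|$, we get $\kappa\|u\|^2\approx0$. So $\xi\approx0$. ∎

From now on $w,u$ are $N\times k$ matrices, $\xi=\binom wu$, and $D\in M_k$ is small. Put $X_Du=\sum_nX^{(n)}uD^n$, where $X^{(n)}$ are the Taylor coefficients of $X(z)$. Define $Y_Dw$ and $K_D\xi$ likewise, and put
$$F_X=[X_Du,\ u],\qquad F_Y=[w,\ Y_Dw],\qquad\Gamma_X=F_X^*F_X,\qquad\Gamma_Y=F_Y^*F_Y .$$
A *solution* (an invariant pair in the sense of [25]) is a pair $(\xi,D)$ with $K_D\xi=0$, that is, $UF_Y=F_X$. It satisfies
$$K(z)\xi=J(z)(z-D),\qquad J(z):=\sum_nK^{(n)}\xi\sum_{i+j=n-1}D^iz^j. \tag{14}$$

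Given $\varepsilon_N\to0$, let $\mathcal G_k$ be the open set where $\|D\|<\varepsilon_N$ and
$$\|u^*fu-\tau(f)\|<\varepsilon_N,\qquad\|w^*\tilde fw-\tau(\tilde f)\|<\varepsilon_N .$$
Here $f$ runs over the words of length $0$ to $4$ in $X,X^*,X'$, and $\tilde f$ over those in $Y,Y^*,Y'$. On $\mathcal G_k$, both $\Gamma_X$ and $\Gamma_Y$ equal $1+o(1)$.

**Lemma 6.** *Let $\eta_N\to0$. There are $\varepsilon_N\to0$, with $\varepsilon_N\ge N^{-1/4}$, and for large $N$ an event of probability at least $1-e^{-\sqrt N}$, on which the following holds. For $j\le k$, any $j$ distinct eigenvalues in $|z|\le\eta_N$ form the spectrum of $D$ for some solution in $\mathcal G_j$ with $w^*w=1$.*

*Proof.* Take the event on which Lemma 5 holds for all the listed words (rescaled to norm at most $1$) and for $\varepsilon=1,\frac12,\dots,\frac1{l_N}$, where $l_N\to\infty$ slowly enough.

We construct inductively a solution with $\xi^*\xi=1$ and $D=o(1)$. For one eigenvalue, take a unit null vector. Given $(\xi,D)$ and a new eigenvalue $z$, write a null vector of $K(z)$ as $\xi x+\xi'$ with $\xi^*\xi'=0$. Put $d=(z-D)x$. As $z-D$ is invertible, we can normalize so that $\|d\|^2+\|\xi'\|^2=1$. By (14), $K(z)\xi'+J(z)d=0$. Hence
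$$K^{(0)}\xi d=o(1),\qquad K^{(0)}\xi'+K^{(1)}\xi d=o(1),$$
and (9) gives $d=o(1)$. Append the column $\xi'/\|\xi'\|$ to $\xi$, and replace $D$ by $\begin{pmatrix}D&d/\|\xi'\|\\0&z\end{pmatrix}$. This is again a solution of the required kind.

By (8) and polarization, $u^*fu=\tau(f)u^*u+o(1)$, and likewise for $w$. Moreover $w^*w=u^*X^*Xu+o(1)=u^*u+o(1)$. With $G=(w^*w)^{-1/2}=\sqrt2+o(1)$, the solution $(\xi G,G^{-1}DG)$ proves the lemma. ∎

#### Step 3. A counting formula

For Hermitian $H=(H_0,H_1)$ of sizes $k$ and $2k$, define a Hermitian operator $T_H$ on $\mathbb C^{2Nk}$ by
$$\langle\xi,T_H\xi\rangle=\operatorname{tr}H_0w^*w+\operatorname{tr}H_1(\Gamma_X-\Gamma_Y).$$
Let $e$ run over an orthonormal basis of the Hermitian $k\times k$ matrices. Write $H_0=\sum\theta_ee$ and $H_1=\sum\Lambda_e^T\otimes e$. At $D=0$,
$$\tfrac1N\operatorname{tr}T_H^2=\sum_e\Big(\|E_X^*\Lambda_eE_X\|_2^2+\|\theta_e-E_Y^*\Lambda_eE_Y\|_2^2\Big)\ge c|H|^2. \tag{15}$$
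Indeed, the normalized traces of the two matrices add up to $\theta_e$, and (5) then controls $\Lambda_e$. The lower bound persists for $\|D\|<\varepsilon_N$. On $\mathcal G_k$ we have $|T_H\xi|^2=\frac1N\operatorname{tr}T_H^2+o(|H|^2)$. So, for fixed $D$, the map $\xi\mapsto(w^*w,\Gamma_X-\Gamma_Y)$ is a submersion there.

We count solutions in $\mathcal G_k$ with $w^*w=1$, modulo $(\xi,D)\sim(\xi G,G^*DG)$ for $G\in\mathrm U(k)$. Let
$$\omega_{N,l}=\int_{\mathbb C^{N\times l}}\delta(F^*F-1)\,dF=\frac{\pi^{Nl}(2\pi)^{-l(l-1)/2}}{\prod_{j=1}^l(N-j)!}. \tag{16}$$
The quotient is a complex manifold of dimension $2Nk$, with local coordinates $(\dot w,\dot u,\dot D)$ subject to $w^*\dot w=0$. The corresponding volume is $\omega_{k,k}^{-1}\delta(w^*w-1)\,d\xi\,dD$.

Choose $D$ upper triangular, with diagonal $z_1,\dots,z_k$. The derivative of $K_D\xi$ is then block triangular in the column index. Its $j$th diagonal block is $(\dot\xi_j,\dot D_j)\mapsto K(z_j)\dot\xi_j+J(z_j)\dot D_j$. So the real Jacobian at a solution is $\prod_j|\mathcal D(z_j)|^2$, where
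$$\mathcal D(z)=\det\begin{pmatrix}K(z)&J(z)\\(w^*,\,0)&0\end{pmatrix},\qquad\mathcal D(z)\det(z-D)=(-1)^k\det K(z). \tag{17}$$
The second identity follows from (14), on multiplying on the right by $\begin{pmatrix}1&-\xi\\0&z-D\end{pmatrix}$.

The map $(U,\xi,D)\mapsto UF_Y-F_X$ is a submersion at its zeros in $\mathcal G_k$. Indeed, varying $U$ gives the directions tangent to $\{F:F^*F=\Gamma_Y\}$, and the submersion above gives the others. The zero set is therefore a manifold carrying the measure $\delta(UF_Y-F_X)$. By Sard's theorem, almost surely every solution in $\mathcal G_k$ has nonzero Jacobian.

We integrate against this measure in the two possible orders, by the coarea formula. The law of $UF_Y$ is $\omega_{N,2k}^{-1}\det\Gamma_Y^{2k-N}\delta(F^*F-\Gamma_Y)\,dF$. For bounded measurable symmetric $\varphi\ge0$ we obtain
$$\mathbb E\sum_{\text{solutions in }\mathcal G_k}\varphi(\operatorname{spec}D)=\frac1{\omega_{k,k}}\int dD\ \varphi(\operatorname{spec}D)\int\mathcal F\,d\mathcal B_D. \tag{18}$$
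Here, with $\Gamma$ the common value of $\Gamma_X$ and $\Gamma_Y$,
$$d\mathcal B_D=\frac{\mathbf 1_{\mathcal G_k}\,\delta(w^*w-1)\,\delta(\Gamma_X-\Gamma_Y)}{\omega_{N,2k}\,\det\Gamma^{N-2k}}\,d\xi,\qquad\mathcal F=\mathbb E\Big[\prod_j|\mathcal D(z_j)|^2\ \Big|\ UF_Y=F_X\Big].$$

By (18), almost surely each solution in $\mathcal G_k$ has a $D$ with distinct eigenvalues. By (17) these are simple zeros of $\det K$, so they determine the solution. Solutions thus inject into the $k$-element sets of eigenvalues. On the event of Lemma 6, the case $j=1$ shows that almost surely all eigenvalues in $|z|\le\eta_N$ are simple, and the case $j=k$ shows that each $k$-element set of them occurs.

Hence, for $\varphi$ supported in this window, (18) equals the expected sum of $\varphi$ over $k$-element sets of eigenvalues, up to $O(N^ke^{-\sqrt N})$.

#### Step 4. The mass of $\mathcal B_D$

**Lemma 7.** *Put $\hat D=\sqrt ND$ and $h=\kappa\hat D+\bar\kappa\hat D^*$. Let $|\mathcal B_D|$ be the total mass of $\mathcal B_D$.*

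*(i) Fix $C_1$. If $|\hat D|\le C_1(1+|h|)$, then $N^{-k^2/2}|\mathcal B_D|\le Ce^{-c|\hat D|^2}$.*

*(ii) For bounded $\hat D$,*
$$N^{-k^2/2}|\mathcal B_D|=(2\pi\gamma)^{-k^2/2}|1-m|^{-k^2}e^{-|h|^2/(2\gamma)}+o(1).$$

*Proof.* We may assume $\|D\|<\varepsilon_N$. Give $w,u$ independent centred complex Gaussian entries of variance $1/N$, and put
$$\alpha=\sqrt N(u^*u-1),\quad\chi_X=\sqrt N(X_Du)^*u,\quad\beta_X=\sqrt N\big((X_Du)^*X_Du-u^*u\big),$$
$$\alpha'=\sqrt N(w^*w-1),\quad\chi_Y=\sqrt N\,w^*Y_Dw,\quad\beta_Y=\sqrt N\big((Y_Dw)^*Y_Dw-w^*w\big).$$
The variables $\alpha,\alpha',\chi_X,\chi_Y$ are centred. Also $\mathbb E\beta_X=\kappa_X\hat D+\bar\kappa_X\hat D^*+o(|\hat D|)$, and likewise for $\beta_Y$.

The constraint $S:=\sqrt N(w^*w-1,\Gamma_X-\Gamma_Y)=0$ means
$$\alpha'=0,\qquad\chi_X=\chi_Y=:\chi,\qquad\beta_Y=-\beta_X=\alpha .$$
On it, $\Gamma=1+N^{-1/2}\begin{pmatrix}0&\chi\\\chi^*&\alpha\end{pmatrix}$ and $|\xi|^2=\operatorname{tr}\Gamma$. Stirling's formula gives $\omega_{N,2k}\sim(\pi e/N)^{2kN}(N/2\pi)^{2k^2}$. Since $S$ has $5k^2$ real components,
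$$N^{-k^2/2}|\mathcal B_D|=(1+o(1))(2\pi)^{2k^2}\,\mathbb E\Big[\mathbf 1_{\mathcal G_k}\,\delta(S)\,e^{N(\operatorname{tr}(\Gamma-1)-\log\det\Gamma)}\Big]. \tag{19}$$
On $\mathcal G_k$, the exponent is $(1+o(1))(\frac12|\alpha|^2+|\chi|^2)$.

*Laplace transforms.* Let $W$ collect the six variables above and the quadratic quantities defining $\mathcal G_k$, the latter multiplied by $\sqrt N$. A real linear form $\ell(W)$ equals $\sqrt N\langle\xi,T\xi\rangle$ plus a constant, where $T$ is Hermitian and $\|T\|\le C|\ell|$. For $|\ell|\le c\sqrt N$ we have $\mathbb Ee^{\sqrt N\langle\xi,T\xi\rangle}=\det(1-T/\sqrt N)^{-1}$, so
$$\log\mathbb Ee^{\ell}=\mathbb E\ell+\tfrac12\operatorname{Var}\ell+O(|\ell|^3/\sqrt N). \tag{20}$$
By (15) and $\|T_H\|\le C|H|$, at least $cN$ singular values of $T_H$ exceed $c|H|$. This remains true after multiplication on both sides by $(1-T/\sqrt N)^{-1/2}$. Therefore
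$$\big|\mathbb Ee^{\ell+i\langle H,S\rangle}\big|\le(1+c|H|^2/N)^{-cN}\,\mathbb Ee^\ell .$$
The first factor on the right is bounded by a fixed integrable function of $H$ for large $N$.

Fourier inversion now defines the measure $\nu=\mathbb E[\delta(S);W\in\cdot\,]$ as the limit of its Gaussian regularizations, and gives
$$\nu(e^\ell)\le C\,\mathbb Ee^\ell. \tag{21}$$
Over $\mathcal G_k$, where $S$ is a submersion, $\nu$ is the image of the coarea measure. For bounded $\hat D$, pass to a subsequence along which the means and covariances of $W$ converge. By dominated convergence, $\nu(e^\ell)$ then converges for each $\ell$ to the same expression for the limiting Gaussian vector. So $\nu$ converges weakly.

*Tails.* To bound the mass of the unit ball around $(\alpha,\chi)=(\alpha_0,\chi_0)$, where $|\alpha_0|+|\chi_0|=o(\sqrt N)$, take
$$\ell=\operatorname{tr}\alpha_0\alpha+\operatorname{Re}\operatorname{tr}\chi_0^*(\chi_X+\chi_Y)+t_1\operatorname{tr}\alpha_0\beta_Y-t_2\operatorname{tr}h(\beta_X+\beta_Y).$$
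On that ball and on $S=0$, we have $\ell\ge(1+t_1)|\alpha_0|^2+2|\chi_0|^2-C(|\alpha_0|+|\chi_0|)$.

At $D=0$, the first term of $\ell$ has variance $|\alpha_0|^2$ and is uncorrelated with the others. If $\chi_0=\sum\chi_ee$, the second has variance
$$\sum_e\Big(|\chi_e|^2+\tfrac12\operatorname{Re}\big(\chi_e^2(m_X+\bar m_Y)\big)\Big)\le(2-c)|\chi_0|^2,$$
by (6). Thus, up to $o(|\alpha_0|^2+|\chi_0|^2+|\hat D|^2)$, formula (20) gives
$$\log\mathbb Ee^\ell\le\tfrac12|\alpha_0|^2+(1-c)|\chi_0|^2-t_2|h|^2+C\big(t_1|\alpha_0||\hat D|+t_1^2|\alpha_0|^2+t_2^2|h|^2\big).$$
Choose $t_2>0$ small, and then $t_1>0$ much smaller. Under the hypothesis of (i), inequality (21) bounds the mass of the ball by
$$C\exp\big(-(\tfrac12+c)|\alpha_0|^2-(1+c)|\chi_0|^2-c|\hat D|^2\big).$$
Summing over balls proves (i). It also gives uniform integrability in (19). Since $\varepsilon_N\sqrt N\to\infty$, for (ii) we may drop the indicator and compute with the limiting Gaussian vector.

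*The Gaussian integral.* The coordinates along the $k^2$ basis matrices $e$ are independent, so consider one of them. Then $\alpha$, $\alpha'$, $(\chi_X,\beta_X)$ and $(\chi_Y,\beta_Y)$ are independent, and $\alpha,\alpha'$ are standard. Moreover $\mathbb E|\chi_X|^2=\mathbb E|\chi_Y|^2=1$, the variances of $\beta_X,\beta_Y$ are $v_X,v_Y$, and
$$\mathbb E\chi_X^2=\bar m_X,\quad\mathbb E\chi_Y^2=m_Y,\quad\mathbb E\chi_X\beta_X=\bar n_X,\quad\mathbb E\chi_Y\beta_Y=n_Y .$$
Integrating out $\alpha$ and $\alpha'$ leaves $(2\pi)^{-1}\mathbb E[\delta(\beta_X+\beta_Y)\delta(\chi_X-\chi_Y)e^{|\chi_X|^2}]$. Here $\mathbb C$ carries the scalar product $2\operatorname{Re}\bar xx'$, inherited from the Hermitian $2k\times2k$ matrices. We claim that, for real $t$,
$$\mathbb E\big[\delta(\chi_X-\chi_Y)e^{|\chi_X|^2}e^{t(\beta_X+\beta_Y-h)}\big]=\frac{e^{\gamma t^2/2}}{2\pi|1-m|}. \tag{22}$$

The covariance operators of $\chi_X,\chi_Y$ are $\Sigma_Xx=x+\bar m_X\bar x$ and $\Sigma_Yx=x+m_Y\bar x$. Under (6), both sides of (22) are continuous in the covariances, by the same tail estimate. So we may assume these operators invertible. At $t=0$, the left side is
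$$(2\pi)^{-1}\det\big(1-(\Sigma_X-1)(\Sigma_Y-1)\big)^{-1/2}=(2\pi|1-m|)^{-1}.$$
The tilt by $t$ gives a factor $e^{t^2(v_X+v_Y)/2}$ and shifts the means of $\chi_X,\chi_Y$ to $t\bar n_X,tn_Y$. By (7), the remaining exponent is stationary at $\chi=t(a+\bar b)$, with value $t^2\operatorname{Re}(n_Xa+n_Yb)$. This proves (22).

Under the weight in (22), $\beta_X+\beta_Y$ is therefore Gaussian with mean $h$ and variance $\gamma$. Each coordinate contributes $(2\pi)^{-2}|1-m|^{-1}(2\pi\gamma)^{-1/2}e^{-h^2/(2\gamma)}$, which proves (ii). ∎

#### Step 5. The averaged determinants

Put $I(x)=\int_0^\infty e^{-t^2/2+xt}\,dt$.

**Lemma 8.** *Uniformly on the support of $\mathcal B_D$, for $\zeta_j=\kappa\sqrt{N/\gamma}\,z_j$ in a fixed bounded set,*
$$\mathcal F=\Big(\frac N\gamma\Big)^{k^2/2}|\kappa|^{2k^2}|1-m|^{k^2}\left(\frac{\det[I(\zeta_i+\bar\zeta_j)]}{|\Delta(\zeta)|^2}+o(1)\right).$$

*Proof. Conditioning.* Complete $F_X\Gamma^{-1/2}$ and $F_Y\Gamma^{-1/2}$ to orthonormal bases. In these bases the conditioned $U$ is $1_{2k}\oplus V$, where $V$ is Haar in $\mathrm U(n)$ and $n=N-2k$. Multiply the first block column in (17) by $U^*$. After reordering and changing signs, $|\mathcal D(z_j)|=|\det M_j|$, where
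$$M_j=\begin{pmatrix}1&X_j&x_j\\VY_jV^*&1&Vy_j\\y_j'V^*&x_j'&C_j\end{pmatrix}.$$
Here $X_j,Y_j$ are $n\times n$ compressions of $X(z_j),Y(z_j)$. The blocks $x_j,x_j',y_j,y_j',C_j$ are bounded and independent of $V$, and $C_j$ has size $5k$.

The block $C_j$ is obtained by restricting to $\dot w=F_Y\Gamma^{-1/2}\binom{p_1}{p_2}$ and $\dot u=F_X\Gamma^{-1/2}\binom{p_3}{p_4}$, with $p_5$ the last variable. By the definition of $\mathcal G_k$, up to $o(1)$ it sends $(p_1,\dots,p_5)\in(\mathbb C^k)^5$ to
$$\big(p_1-n_Xp_3-p_4-\kappa_Xp_5,\ \ p_2-m_Xp_3,\ \ p_3-m_Yp_2,\ \ p_4-p_1-n_Yp_2-\kappa_Yp_5,\ \ p_1\big).$$
Hence
$$|\det C_j|=|\kappa(1-m)|^k+o(1). \tag{23}$$

Exchanging the first two block rows and columns of $M_j^*$ gives a matrix $M_{k+j}$ of the same form, built from $X_j^*,Y_j^*,C_j^*$. So $\mathcal F=\mathbb E\prod_{j=1}^{2k}\det M_j$. We set $z_{k+j}=z_j$ and use bold letters for direct sums over $j\le2k$.

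*Duality.* Let $\Pi$ be uniformly distributed among the orthogonal projections of rank $2k$ in $\mathbb C^{4k}$. It acts on $\mathbb C^{4k}\otimes\mathbb C^n$ as $\Pi\otimes1$. Then
$$\mathcal F=d_n\int\det\mathcal M(\Pi)\,d\Pi,\qquad\mathcal M(\Pi)=\begin{pmatrix}\Pi E_{\mathbf Y}&\Pi^\perp E_{\mathbf X}&\Pi\binom0{\mathbf y}+\Pi^\perp\binom{\mathbf x}0\\ \mathbf y'&\mathbf x'&\mathbf C\end{pmatrix}, \tag{24}$$
where $d_n$ depends only on $n$ and $k$.

To prove this, multiply the first block column of each $M_j$ by $V$. This gives $\prod\det M_j=(\det V)^{-2k}f(1_{4k}\otimes V)$, where
$$f(O)=\det\begin{pmatrix}OE_{\mathbf Y}&E_{\mathbf X}&O\binom0{\mathbf y}+\binom{\mathbf x}0\\ \mathbf y'&\mathbf x'&\mathbf C\end{pmatrix}$$
is a linear combination of minors of $O$. On the exterior algebra, the average of $(\det V)^{-2k}\bigwedge(1\otimes V)$ is the projection onto the $\det^{2k}$-isotypic subspace. By (F3), this subspace is irreducible under $\mathrm U(4k)$; let $d_n$ be its dimension. The operator $\bigwedge^{2kn}(\Pi\otimes1)$ projects onto a line in it. By Schur's lemma, the isotypic projection is $d_n\int\bigwedge^{2kn}(\Pi\otimes1)\,d\Pi$. Finally, the coefficient of $t^{2kn}$ in $f(t\Pi\otimes1)$ is $\det\mathcal M(\Pi)$, by multilinearity in the rows. This proves (24).

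Let $\Pi$ have range $\operatorname{ran}\binom1Q$, with $Q\in M_{2k}$. Left multiplication by $\begin{pmatrix}1&Q^*\\-Q&1\end{pmatrix}$ shows that the large block $\mathcal M_0=[\Pi E_{\mathbf Y},\Pi^\perp E_{\mathbf X}]$ has determinant
$$\det(1+Q^*Q)^{-n}\det(1+Q^*\mathbf Y)\det(1-Q\mathbf X).$$
Applying (24) with $\mathbf X=\mathbf Y=0$ and no border fixes the normalization:
$$d_n\,d\Pi=(1+o(1))(N/\pi)^{4k^2}\det(1+Q^*Q)^{-4k}\,dQ .$$

*A global bound.* Put $\Lambda=\Pi-\operatorname{diag}(1_{2k},0)$. Let $\Lambda_j$ be its $2\times2$ submatrix with indices $j$ and $2k+j$. Its diagonal is $(-t_j,t_j')$, where $t_j,t_j'\ge0$ and $\sum t_j=\sum t_j'=\frac12|\Lambda|^2=:t$. We have
$$\mathcal M_0^*\mathcal M_0-1=E_{\mathbf Y}^*\Lambda E_{\mathbf Y}\oplus(-E_{\mathbf X}^*\Lambda E_{\mathbf X}).$$
The diagonal $n\times n$ blocks of this matrix are $E_{Y_j}^*\Lambda_jE_{Y_j}$ and $-E_{X_j}^*\Lambda_jE_{X_j}$. The border and the compressions change traces by $O(1)$, and (5) persists at $z_j=o(1)$. Hence $|\mathcal M^*\mathcal M-1|^2\ge cNt^2-C$. Apply $\log x\le x-1-c(x-1)^2$, valid on bounded intervals, to the eigenvalues of $\mathcal M^*\mathcal M$. This gives
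$$|\det\mathcal M|^2\le C\exp\Big(N\sum_j\big[t_j(\|X(z_j)\|_2^2-1)+t_j'(\|Y(z_j)\|_2^2-1)\big]-cNt^2\Big). \tag{25}$$
This bound does not require the $\zeta_j$ to be bounded. When they are, its right side is at most $Ce^{C\sqrt Nt-cNt^2}$. So, up to an exponentially small error, only a small fixed neighbourhood of $Q=0$ contributes. There $t\asymp|Q|^2$.

*Local expansion.* The upper right block of $\mathcal M$ vanishes at $Q=0$. Undoing the compressions changes $\log\det\mathcal M_0$ by $O(|Q|)$. So, for small $Q$,
$$\det\mathcal M=(\det\mathbf C+O(|Q|))\,e^{N\Phi(Q)},$$
$$\Phi(Q)=-\operatorname{tr}\log(1+Q^*Q)+(\operatorname{tr}\otimes\tau)\big[\log(1-Q\mathbf X)+\log(1+Q^*\mathbf Y)\big],$$
where $\mathbf X,\mathbf Y$ now consist of the uncompressed, traceless matrices. Write
$$Q=\begin{pmatrix}R_1&P\\R_0-P^*&R_2\end{pmatrix},\qquad R=(R_0,R_1,R_2).$$
For $R=O(N^{-1/2})$ and $P=O(N^{-1/4})$, Taylor expansion gives, up to $o(1/N)$,
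$$\begin{aligned}\Phi={}&-|R_0|^2+\sum_{i,j}(\kappa z_i+\overline{\kappa z_j})|P_{ij}|^2-\tfrac12(v_X+v_Y)\operatorname{tr}(PP^*)^2\\&-|R_1|^2-\tfrac12\operatorname{tr}(m_XR_1^2+m_YR_1^{*2})+\operatorname{tr}\big((n_XR_1-n_YR_1^*)PP^*\big)\\&-|R_2|^2-\tfrac12\operatorname{tr}(\bar m_XR_2^2+\bar m_YR_2^{*2})+\operatorname{tr}\big((\bar n_XR_2-\bar n_YR_2^*)P^*P\big).\end{aligned}$$

By (6), the real part of the quadratic form in $R$ is at most $-c|R|^2$. Every cubic term of $\Phi$ contains $R_1$ or $R_2$. So, throughout the fixed neighbourhood,
$$\operatorname{Re}\Phi\le-c|R|^2+C|Q|^4+CN^{-1/2}|Q|^2 .$$
Take a geometric mean of the resulting bound and (25), with small weight on the former. This gives $|\det\mathcal M|\le Ce^{-cN(|R|^2+|P|^4)}$, which justifies dominated convergence after rescaling.

Write $R_1=\sum r_ee$ and $PP^*=\sum H_ee$. By (7), the Gaussian exponent in $r_e$ is stationary at $(r_e,\bar r_e)=H_e(-a,b)$, the two being treated as independent variables. The $R_1$ integral is therefore
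$$(\pi/N)^{k^2}(1-m)^{-k^2/2}\exp\big(-\tfrac N2(n_Xa+n_Yb)\operatorname{tr}(PP^*)^2\big).$$
The $R_2$ integral is its complex conjugate, and the $R_0$ integral is $(\pi/N)^{k^2}$. The quartic terms add up to $-\frac N2\gamma\operatorname{tr}(PP^*)^2$.

After rescaling $P$ by $(N\gamma)^{-1/4}$, we use the following identity with $F(t)=e^{-t^2/2}$:
$$\int_{M_k}\det F(PP^*)\,e^{\sum(\zeta_i+\bar\zeta_j)|P_{ij}|^2}dP=\frac{\pi^{k^2}}{|\Delta(\zeta)|^2}\det\Big[\int_0^\infty F(t)e^{(\zeta_i+\bar\zeta_j)t}dt\Big].$$
Up to a constant depending only on $k$, it follows from the singular value decomposition, two Harish-Chandra–Itzykson–Zuber integrals and Andréief's identity. Taking $F=e^{-t}$ and small $\zeta$ fixes the constant, by Cauchy's determinant formula. Combining these factors with (23) proves the lemma. ∎

#### Step 6. Conclusion

We may take $\varphi$ symmetric and nonnegative, and $\eta_N=N^{-1/4}$. Put $Z=\kappa\sqrt{N/\gamma}\,D$ in (18). If the spectrum of $Z$ is bounded, its Schur form shows that $|Z|\le C(1+|Z+Z^*|)$. So Lemma 7(i) justifies dominated convergence. In the product of Lemmas 7(ii) and 8, the powers of $|1-m|$ cancel, and the powers of $N,\kappa,\gamma$ turn $dD$ into $dZ$. The expected sum over $k$-element sets therefore tends to
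$$\frac{(2\pi)^{-k^2/2}}{\omega_{k,k}}\int_{M_k}\varphi(\zeta)\,e^{-|Z+Z^*|^2/2}\,\frac{\det[I(\zeta_i+\bar\zeta_j)]}{|\Delta(\zeta)|^2}\,dZ,\qquad\zeta=\operatorname{spec}Z .$$

Pass to the Schur form $\operatorname{diag}(\zeta)+T$, with $T$ strictly upper triangular. The measure $dZ$ becomes $\pi^{k(k-1)/2}(\prod_{j\le k}j!)^{-1}|\Delta(\zeta)|^2\,d\zeta\,dT$, and $\frac12|Z+Z^*|^2=2\sum(\operatorname{Re}\zeta_j)^2+|T|^2$. Integrating over $T$ and using (16), we obtain
$$\frac1{k!}\int\varphi(\zeta)\det\Big[\frac{e^{-(\operatorname{Re}\zeta_i)^2-(\operatorname{Re}\zeta_j)^2}}{\pi\sqrt{2\pi}}\,I(\zeta_i+\bar\zeta_j)\Big]d\zeta .$$
Since $I(x)=\sqrt{\pi/2}\,e^{x^2/2}\operatorname{erfc}(-x/\sqrt2)$, this matrix is conjugate to $[\mathcal K(\zeta_i,\zeta_j)]$ by a diagonal unitary. Multiplying by $k!$ gives the stated limit. The counts of the limiting determinantal process in bounded sets have exponential moments, so convergence in law follows by the method of moments. ∎

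### A.2 Proof of the second result

Choose $r$ so small that every point of $\{s=1\}$ in $|z|\le3r$ is $2L$-regular.

**Away from the curve.** Fix $\eta>0$, and suppose $|z|\le r$ and $s(z)\le1-\eta$. In the free model of Lemma 5, let $w\approx X(z)u$ and $u\approx Y(z)w$. The chain (11) now gives $\|pw\|\le\sqrt{s(z)}\,\|pw\|+o(1)$. Hence $pw\approx qu\approx0$, so $u\approx pu$ and $w\approx qw$. Then (10) gives $\|w\|\approx\sqrt{s(z)}\,\|w\|$, and $\xi\approx0$.

Thus $K(z)^*K(z)\ge c_\eta$ in the free model. We transfer this bound by (F1) and (F2) at the points of a finite net, and extend it by the Lipschitz continuity of $K(z)$. Letting $\eta$ decrease slowly, we find $\eta_N\to0$ such that, with probability at least $1-e^{-\sqrt N}$, no eigenvalue has $|z|\le r$ and $s(z)\le1-\eta_N$.

**Near the curve.** It remains to treat the set where $|z|\le r$ and
$$C_0\sqrt{\log N/N}\le1-s(z)\le\eta_N .$$
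Cover it by $O(N)$ discs of radius $N^{-1/2}$ centred in it. Fix one disc, and let $z'$ be a point of $\{s=1\}$ nearest to its centre. The segment from $z'$ to the centre is normal to the curve. So, for $z$ in the disc and $d=z-z'$, we have $s(z)\le1$ and
$$cC_0\sqrt{\log N/N}\le|d|\le C\eta_N,\qquad|d|\le C\big(|\operatorname{Re}(\partial_zs(z')\,d)|+N^{-1/2}\big).$$

Apply Steps 2 and 3 at the boundary point $z'$, with $k=1$ and window $C\eta_N$. Lemma 7(i) gives $|\mathcal B_d|\le C\sqrt Ne^{-cN|d|^2}$. With $X,Y$ normalized at $z'$,
$$\|X(z)\|_2^2+\|Y(z)\|_2^2-2=s(z)-1-(\|X(z)\|_2^2-1)(\|Y(z)\|_2^2-1)\le C|d|^2 .$$
For $k=1$, the exponent in (25) is therefore at most $CNt|d|^2-cNt^2\le CN|d|^4$. By (24), $\mathcal F\le CN^4e^{CN|d|^4}$.

Since $d=o(1)$, Lemma 6 and (18) bound the probability of an eigenvalue in the disc by $N^{C-cC_0^2}+e^{-\sqrt N}$. We sum over the discs and take $C_0$ large. ∎
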